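# The Cost of Finding the Compute-Optimal Pretrain–Fine-tune Split in Ridge Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal division of compute between pretraining and fine-tuning is useful only if it can be found cheaply. For ridge regression trained by gradient descent, Buna, Liu and Rebeschini characterise this split, propose to estimate it with a fixed number of Lanczos iterations, and leave the accuracy of the estimate open. We determine the worst-case number of Hessian–vector products that any method needs. The answer is an arcsine law. If a phase of the optimal schedule contracts the error by an average factor $a$ per iteration, then planning costs a fraction $\frac2\pi\arccos\sqrt a$ of that phase's compute, up to a correction that vanishes with the ridge penalty. This many products give a split within a constant factor of the best. With a smaller fraction, every randomised adaptive method loses a factor exponential in the budget on some instance, even when given both ridge solutions and both spectra. The same number of products lets conjugate gradients compute the update itself, more accurately than all but at most one split. With a vanishing fraction of the budget, no method improves on the error exponent guaranteed by the even split. The lower bounds rest on a degree bound for the minors of the polynomial matrices that adaptive queries can observe.

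## 1 Introduction

When one budget pays for both pretraining and fine-tuning, we must decide when the first phase ends. That decision also consumes compute, because it depends on properties of the data that have to be measured. An allocation rule should therefore be judged both by the split it produces and by the cost of evaluating it.

Buna, Liu and Rebeschini [1] study this decision for two ridge objectives with minimisers $\widehat w,\widehat w'$. A budget $B$ is divided into $T$ units. Gradient descent (GD) spends $t$ units upstream and $T-t$ downstream, and the resulting fine-tuning update $\Delta_t$ is compared with $\Delta=\widehat w'-\widehat w$. For a fixed non-degenerate instance and large $T$, they prove that the best allocation is $\theta^*T+O(1)$. The fraction $\theta^*$ is determined by the smallest active eigenvalue of each Hessian.

A checkpoint sweep finds the optimum at cost $\Theta(BT)$. Section 3.4 of [1] proposes instead to estimate $\theta^*$ with a fixed number of Lanczos iterations, at cost $O(B/T)$, and leaves the accuracy of this estimate to future work. The gap between these two costs leads to our question:

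> *How much of the training budget must any method spend to find a nearly optimal split?*

### 1.1 Our contributions and technical challenges

**An arcsine law for the cost of planning.** Define

$$\Psi(a):=\frac2\pi\arccos\sqrt a=\int_a^1\frac{dx}{\pi\sqrt{x(1-x)}},\qquad a\in[0,1].$$

Suppose the optimal schedule $(k^*,\ell^*)$ has relative mismatch $a^{k^*}=(a')^{\ell^*}$. Theorem 4 gives a randomised method that finds a split within a constant factor of the optimum using

$$\Psi(a)\,k^*+O(\sqrt T)\quad\text{upstream and}\quad\Psi(a')\,\ell^*+O(\sqrt T)\quad\text{downstream}\tag{1}$$

Hessian–vector products. It does not know $a$, $a'$ or the ridge solutions, and its guarantee is independent of the dimension and of all spectral gaps.

Our main result, Theorem 2, is the converse. For step-sizes $\eta,\eta'$ and ridge parameters $\gamma,\gamma'$, the two fractions in (1) cannot be lowered by more than $\sqrt{\eta\gamma}$ and $\sqrt{\eta'\gamma'}$. This holds even for methods that may lose a factor $e^{cT}$ and are told $\widehat w$, $\widehat w'$, both spectra and $\theta^*$. By Corollary 6, the products in (1) are already enough to compute the update directly.

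**Cheap estimates cannot beat the even split.** The even split attains half of the optimal error exponent, apart from a possible cancellation at one allocation. Theorem 1 shows that no method using $o(T)$ products guarantees more than half. It also shows that no such method estimates $\theta^*$ better, in the worst case, than the constant guess $1/2$.

**An indistinguishability argument without loss in the degree.** A method may combine its input with random probes, and with $q$ products it can then observe quantities whose variances involve spectral moments of order $4q$. The sharp constant requires showing that only degree $2q$ matters. We represent observations by polynomial matrices and prove that *every minor* of such a matrix has degree at most $2q$. The $2\times2$ minors control the interaction with the probes.

### 1.2 Related work

**Compute allocation and forecasting.** The closest work is [1], whose model and objective we adopt. Zancato et al. [2] predict fine-tuning time from linearised dynamics. Luo et al. [3] study how much probing is worthwhile through a risk–cost trade-off. Our lower bounds concern all algorithms with gradient access, and the decision to be made is the switching time.

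**Matrix–vector lower bounds.** Nemirovski and Yudin [4] prove the classical deterministic bounds for quadratic minimisation, and Braverman et al. [5] treat randomised algorithms. Chewi et al. [6] reduce adaptive queries on rotation-invariant ensembles to block Krylov information. Our use of random rotations, repeated eigenvalues and Wishart fluctuations follows their approach. Building on it, Dereziński et al. [7] obtain bounds for linear systems with constants tight up to a factor of four. Musco et al. [8] show that $q$ products reveal little beyond $4q$ trace moments. Chen et al. [9] relate solving a system with $q$ products to residual polynomials of degree $q$.

Bounds for computing a solution vector do not directly apply to our problem, where the solutions may be given and the output is one integer. We have not seen the argument through minors elsewhere.

**Polynomial acceleration.** It is classical that $x^k$ has an $\varepsilon$-approximation of degree $O(\sqrt{k\ln(1/\varepsilon)})$ [10]. Weighted potential theory is a standard tool for analysing conjugate gradients (CG) [11, 12], and our identity (8) is an instance of the Buyarov–Rakhmanov representation [13]. Our interpolation bound (9) is in the spirit of comparisons between Lanczos and CG errors for Stieltjes functions [14]. Hucker et al. [15] compare the statistical risks of CG and gradient flow in ridge regression.

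### 1.3 Notation and organisation of the paper

We write $[T]=\{0,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_{\mathtt M}^2=v^\top\mathtt Mv$. Section 2 defines the model and Section 3 states the results. Appendix A collects notation and quoted facts, Appendix B outlines the main lower bound, and Appendix C contains the proofs.

## 2 Problem settings

**Ridge regression and gradient descent.** Fix the *hyperparameters*: integer iteration costs $c_{\rm p},c_{\rm f}\ge1$, ridge parameters $\gamma,\gamma'>0$ and step-sizes $\eta,\eta'>0$, with

$$\rho:=1-\eta\gamma>0,\qquad\rho':=1-\eta'\gamma'>0.$$

An *instance* consists of datasets $(X,y)$ and $(X',y')$ in a common dimension $d$, with $n$ and $n'$ samples. Put

$$\widehat\Sigma=X^\top X/n,\qquad H=\widehat\Sigma+\gamma I,\qquad g=X^\top y/n,\qquad\widehat w=H^{-1}g,$$

and define the primed quantities in the same way. The two ridge objectives have gradients $Hw-g$ and $H'w-g'$. We require $\eta H\prec I$ and $\eta'H'\prec I$, and we exclude the trivial case $\widehat w=0$.

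Let $L=\operatorname{lcm}(c_{\rm p},c_{\rm f})$ and $B=LT$. Allocation $t\in[T]$ runs $k(t)=Lt/c_{\rm p}$ upstream GD iterations from zero, reaching $w_{k(t)}$. It then runs $\ell(t)=L(T-t)/c_{\rm f}$ downstream iterations, reaching $w'_{\ell(t)}$. Its update is $\Delta_t=w'_{\ell(t)}-w_{k(t)}$.

**Evaluation metrics.** As in [1], the objective is

$$f_{\mathtt M}(t)=\|\Delta_t-\Delta\|_{\mathtt M}^2,\qquad\mathtt M\in\{H',\widehat\Sigma'\}.$$

Fix a minimiser $t^*$ and write $k^*=k(t^*)$, $\ell^*=\ell(t^*)$. The *relative mismatch* and the *effective contraction factors* are

$$\varepsilon(t):=\frac{\sqrt{\eta'f_{\mathtt M}(t)}}{\|\widehat w\|+\|\Delta\|}\in[0,1],\qquad a_*:=\varepsilon(t^*)^{1/k^*},\qquad a'_*:=\varepsilon(t^*)^{1/\ell^*}.$$

The factor of an empty phase is set to $1$. With

$$\vartheta(x,x'):=\frac{(\ln x')/c_{\rm f}}{(\ln x)/c_{\rm p}+(\ln x')/c_{\rm f}},$$

the leading fraction of [1] is $\theta^*=\vartheta(1-\eta\lambda_{i^*},1-\eta'\lambda'_{j^*})$. Here $\lambda_{i^*}$ is the smallest eigenvalue of $H$ whose eigenspace contains a component of $\widehat w$ of positive $\mathtt M$-seminorm. The eigenvalue $\lambda'_{j^*}$ is defined likewise from $H'$ and $\Delta$.

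**Planners.** A *planner* receives the hyperparameters, $T$, $g$ and $g'$. It adaptively requests upstream products $v\mapsto Hv$ and downstream products $v\mapsto H'v$, and outputs $\widehat t\in[T]$. Each product is equivalent to one gradient evaluation and costs $c_{\rm p}$ or $c_{\rm f}$. Arithmetic is exact, and randomness and all other computation are free.

An *informed* planner also receives $\widehat w$, $\widehat w'$ and the eigenvalues of both Hessians with their multiplicities. Our lower bounds allow informed planners. Our upper bound does not use this extra information.

## 3 The cost of locating the optimal pretrain/fine-tune split

Throughout, $K_0$ and $T_0$ are sufficiently large constants that depend only on the hyperparameters. Limits are taken as $T\to\infty$, and all $o(1)$ terms are uniform over planners.

### 3.1 Warm-up with a vanishing fraction of the budget

**Theorem 1 (The even split cannot be improved cheaply).**

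*(i) Let $\mathtt M=H'$ and let $T$ be even. On every instance, $\varepsilon(T/2)\le K_0\,\varepsilon(t)^{1/2}$ for all $t\ne t^*$.*

*(ii) Fix either geometry and $\zeta\in(0,1/2)$. There is $c>0$ such that, for large $T$, every informed planner making at most $cT$ products has an instance of dimension $O(T^8)$ on which*

$$\mathbb P\big(\varepsilon(\widehat t)\ge\varepsilon(t^*)^{1/2+\zeta}\big)\ge\tfrac12-o(1).$$

*On this instance, $\varepsilon(t^*)\le e^{-cT}$ and $\varepsilon(t^*\pm1)=\varepsilon(t^*)^{1+o(1)}$.*

*(iii) In the setting of (ii), every estimator $\widehat\theta$ with the same information and at most $cT$ products has an instance on which $|t^*/T-\theta^*|\le\zeta$ but*

$$\mathbb P\big(|\widehat\theta-\theta^*|\ge\tfrac12-\zeta\big)\ge\tfrac12-o(1).$$

Part (i) excludes $t^*$ because the two residuals can cancel exactly at one allocation. The last sentence of (ii) shows that the lower bound does not rely on such a cancellation. Part (iii) applies in particular to the Lanczos estimator of [1], on instances where $\theta^*$ itself predicts the optimum well.

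### 3.2 General case: the lower bound

**Theorem 2 (Lower bound in both geometries).** *Fix $\mathtt M\in\{H',\widehat\Sigma'\}$ and numbers*

$$a\in(0,\rho),\qquad a'\in(0,\rho'),\qquad0<\beta<\Psi(a/\rho),\qquad0<\beta'<\Psi(a'/\rho').$$

*There exist $c>0$ and, for every large $T$, a random instance of dimension $d=O(T^8)$ with the following properties.*

*(i) In probability, $a_*\to a$, $a'_*\to a'$ and $t^*/T\to\vartheta(a,a')\in(0,1)$.*

*(ii) Suppose an informed planner, which may also be told $\theta^*$, satisfies*

$$\mathbb P\big(f_{\mathtt M}(\widehat t)\le e^{cT}f_{\mathtt M}(t^*)\big)\ge1-p$$

*on every instance of dimension $d$. Then on the random instance, with probability at least $1-3p-o(1)$, it makes at least $\beta k^*$ upstream products and at least $\beta'\ell^*$ downstream products.*

**Remark 3.** The hard instances have commuting Hessians, bounded condition numbers and $\widehat\Sigma'\succ0$. In particular, they satisfy the no-kernel-hitting condition of [1]. Their dimension must grow with $T$, since $d$ products reveal a Hessian completely. There is therefore no conflict with the fixed-instance localisation theorems of [1].

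### 3.3 General case: attaining the bound

**Theorem 4 (Upper bound under the $H'$ norm).** *Let $\mathtt M=H'$. There is a planner with the following guarantees for every $T\ge T_0$ and every instance, in any dimension.*

*(i) For every $K\ge1$,*

$$\mathbb P\big(f_{H'}(\widehat t)>Kf_{H'}(t^*)\big)\le K_0\big(K^{-1/2}+T^{-1}\big).$$

*(ii) With probability at least $1-K_0/T$, its numbers of upstream and downstream products are at most*

$$q_*:=\big\lceil\Psi(a_*)k^*+K_0\sqrt T\big\rceil\qquad\text{and}\qquad q'_*:=\big\lceil\Psi(a'_*)\ell^*+K_0\sqrt T\big\rceil.$$

The Hessians need not commute, and (i) remains valid when $f_{H'}(t^*)=0$.

**Remark 5 (Sharpness).** The inequality $\cos\phi_1\cos\phi_2\ge\cos(\phi_1+\phi_2)$ on $[0,\pi/2]^2$ gives

$$0\le\Psi(a)-\Psi(a/\rho)\le\Psi(\rho)\le\sqrt{\eta\gamma}.$$

Thus Theorems 2 and 4 match, including the leading constant, as $\eta\gamma,\eta'\gamma'\to0$. For $a=0.99$, $0.9$ and $0.5$, the planning fraction is about $6.4\%$, $20.5\%$ and $50\%$.

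Since $\Psi(a)\le\frac2\pi\sqrt{\ln(1/a)}$, Cauchy–Schwarz bounds the total planning cost by

$$\frac2\pi\sqrt{(c_{\rm p}+c_{\rm f})\,B\,\ln\frac1{\varepsilon(t^*)}}+O(\sqrt T).$$

Taking $a=a'$ close to $1$ in Theorem 2, and then taking the ridge parameters small, shows that $2/\pi$ cannot be replaced by a smaller constant.

### 3.4 Planning versus solving

**Corollary 6.** *In the setting of Theorem 4, run $q_*$ upstream CG iterations from zero to obtain $\bar w$. Then run $q'_*$ downstream CG iterations from $\bar w$ to obtain $\bar w'$. We have*

$$\|(\bar w'-\bar w)-\Delta\|_{H'}^2\le K_0e^{-2\sqrt T}f_{H'}(t)\qquad\text{for every }t\ne t^*.$$

*On the instance of Theorem 2, with probability $1-o(1)$, this also holds for $t=t^*$.*

For small ridge penalties, the worst-case cost of choosing a GD schedule is therefore essentially enough to compute a better update than that schedule would produce.

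## 4 Conclusion

Finding a nearly optimal pretrain–fine-tune split requires, in the worst case, a constant fraction of the training budget, given by an arcsine law. This saves a factor of order $T$ over a checkpoint sweep. The further factor of order $T$ offered by a fixed number of Lanczos iterations cannot come with a uniform guarantee of near-optimality.

At a fixed ridge penalty, our bounds leave the gap quantified in Remark 5. The upper bound treats only the $H'$ norm and counts only products in exact arithmetic. The lower bounds are worst-case statements about gradient access. They do not exclude cheaper planning for particular random designs, such as those in the experiments of [1], or with access to individual samples.

## A Additional notation

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the hyperparameters and, in the lower bounds, on the fixed parameters of the construction. We write $T^{\pm O(1)}$ for a factor between two fixed powers of $T$.

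Let $C=I-\eta H$ and $C'=I-\eta'H'$. Their spectra lie in $(0,\rho]$ and $(0,\rho']$. Define

$$u_t=C^{k(t)}\widehat w,\qquad v_t=(C')^{\ell(t)}\Delta,\qquad e_t=\|u_t\|+\|v_t\|,\qquad Z=\|\widehat w\|+\|\Delta\|.$$

Unrolling GD, as in [1, Lemma 2], gives

$$r_t:=\Delta_t-\Delta=\big(I-(C')^{\ell(t)}\big)u_t-v_t.$$

Hence

$$\sqrt{1-\rho'}\,\|r_t\|\le\sqrt{\eta'f_{H'}(t)}\le\|r_t\|\le e_t.\tag{2}$$

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. For $b\in(0,1]$ and $x\ge0$, the Green function of $[0,b]$ is

$$G_b(x)=\int_b^{\max(x,b)}\frac{dy}{\sqrt{y(y-b)}}.$$

It equals $\operatorname{arccosh}(2x/b-1)$ for $x\ge b$, so $G_b(1)\le\ln(4/b)$. We use four standard facts. In the first three, $R$ is a polynomial of degree at most $n$.

**(F1)** On any interval, $\max|R|$ is at most twice its maximum over the $4n$ *Chebyshev points*, the affine images of the zeros of $\mathsf T_{4n}$. This follows from Bernstein's trigonometric inequality, since every angle is within $\pi/(8n)$ of the angle of such a point.

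**(F2)** For $x\ge0$, $|R(x)|\le e^{nG_b(x)}\max_{[0,b]}|R|$.

**(F3)** For $b<1$,

$$\ln|R(1)|\le nG_b(1)+\int_0^b\ln|R(x)|\,\omega_b(x)\,dx,\qquad\omega_b(x)=\frac{\sqrt{1-b}}{\pi(1-x)\sqrt{x(b-x)}}.$$

The probability density $\omega_b$ is the harmonic measure of $[0,b]$ seen from $1$. The inequality expresses the subharmonicity of $\ln|R|-nG_b$ off that interval [11].

**(F4)** Let $W$ be the Gram matrix of $s$ independent $\mathcal N(0,I_N/N)$ vectors. Let $\Xi$ be a symmetric $s\times s$ matrix with independent centred Gaussian entries, of variance $2$ on the diagonal and $1$ above it. If $s^3/N\to0$, then the total variation distance between $W$ and $I+\Xi/\sqrt N$ tends to zero [16, 17].

## B Proof sketch of Theorem 2

**Step 1: Hiding a mode.** Suppose that, for every polynomial of degree $2q$, the contribution of one eigenvalue is negligible next to the largest contribution of the others. Then $q$ products cannot detect the signal at that eigenvalue (Lemma 8).

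**Step 2: Choosing the spectrum.** We give the mode with contraction factor $x$ the amplitude $\min\{1,(a/x)^k\}$. After $k$ iterations, all modes slower than $a$ have amplitude $a^k$. Below the arcsine threshold, the slowest mode stays hidden even after an exponential increase in its amplitude (Lemma 9).

**Step 3: Moving the optimum.** Increasing that amplitude upstream moves the optimal split later by $\Omega(T)$, and increasing it downstream moves the split earlier. A reliable planner has to rule out both alternatives.

## C Missing proofs from Section 3

### C.1 Cancellation occurs at most once

**Lemma 7.** *For distinct $s,t\in[T]$, we have $\max(e_s,e_t)\lesssim\|r_s\|+\|r_t\|$. In particular, for $\mathtt M=H'$,*

$$\max(e_t,e_{t^*})\lesssim\|r_t\|\qquad\text{for all }t\ne t^*.\tag{3}$$

*Proof.* Assume $s<t$, and first let $t<T$. For $i<T$, put $\bar v_i=(I-(C')^{\ell(i)})^{-1}v_i$, so that $\|u_i-\bar v_i\|\le\|r_i\|/(1-\rho')$. Since $x^\ell/(1-x^\ell)$ decreases in $\ell$, we have $\|\bar v_s\|\le\|\bar v_t\|$. Also $\|u_t\|\le\rho\|u_s\|$. Therefore

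$$(1-\rho)\|u_s\|\le\big(\|u_s\|-\|\bar v_s\|\big)+\big(\|\bar v_t\|-\|u_t\|\big)\le\frac{\|r_s\|+\|r_t\|}{1-\rho'}.$$

If $t=T$, then $\|v_s\|\le\|\Delta\|=\|r_T\|$, so $(1-\rho')\|u_s\|\le\|r_s\|+\|r_T\|$.

In both cases, the first claim follows from $\|u_t\|\le\|u_s\|$ and $\|v_i\|\le\|r_i\|+\|u_i\|$. Finally, (2) gives $\|r_{t^*}\|\lesssim\|r_t\|$, which yields (3). ∎

### C.2 Hiding a spectral mode

A *profile* is a list of nodes $x_0,\dots,x_m\in(0,1)$ with amplitudes $\sigma_0,\dots,\sigma_m\in[0,1]$. Put $N=T^7$. Draw independent $\xi_j\sim\mathcal N(0,I_N/N)$ and an independent Haar orthogonal matrix $U$ of size $(m+1)N$. Set

$$D=\bigoplus_{j=0}^mx_jI_N,\qquad z_0=(\sigma_j\xi_j)_{j=0}^m,\qquad A=U^\top DU,\qquad w=U^\top z_0.$$

**Lemma 8.** *Let $m,q=O(T)$ and $\delta\le e^{-\Omega(T)}$. Suppose that*

$$\sigma_0^2|R(x_0)|\le\delta\max_{j\ge1}\sigma_j^2|R(x_j)|\qquad\text{whenever }\deg R\le2q.\tag{4}$$

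*Consider a randomised algorithm that receives $w$ and makes at most $q$ adaptive products with $A$. Replacing $\sigma_0$ by $0$ changes the law of its output by $o(1)$ in total variation, uniformly over algorithms.*

*Proof.* **Step 1: Reduction to inner products.** The experiment uses $U$ only by applying $U$ or $U^\top$ to vectors. Earlier evaluations fix an isometry from a subspace $V$ onto a subspace $\widetilde V$. Conditionally on them, $U$ is uniform among the orthogonal extensions of this isometry. We may therefore sample $U$ as it is needed.

Let $z_1,\dots,z_q$ be independent $\mathcal N(0,I_{(m+1)N}/N)$ vectors. When $U$ is needed on a new unit vector in $V^\perp$, send that vector to the normalised projection of the next unused $z_i$ onto $\widetilde V^\perp$. When $U^\top$ is needed on a new unit vector in $\widetilde V^\perp$, send it to a uniform unit vector in $V^\perp$, drawn with private randomness.

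This simulation reproduces the law of the algorithm's view. It needs only the inner products among $z_0$, the $z_i$ used so far, and at most $q$ further vectors. Each further vector is $D$ times a known linear combination of earlier ones. The rules of the simulation do not depend on $\sigma_0$. From now on, fix all private randomness, including that of the algorithm.

**Step 2: Polynomial representation.** Each of these vectors has the form $\sum_{i=0}^q\phi_i(D)z_i$ for a known $\phi\in\mathbb R[x]^{q+1}$. Collect these $\phi$ as the columns of a matrix $\Phi(x)$. Its first $q+1$ columns are the coordinate vectors. Each of the remaining columns, at most $q$ in number, is $x$ times a linear combination of earlier columns.

Let $W_j$ be the Gram matrix of $\xi_j$ and the $j$th blocks of $z_1,\dots,z_q$. Put $\Lambda_j=\operatorname{diag}(\sigma_j,1,\dots,1)$, with rows and columns indexed from $0$. Every linear combination of the inner products requested during a run equals

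$$Y(Q)=\sum_{j=0}^m\operatorname{tr}\big(\Lambda_jQ(x_j)\Lambda_jW_j\big),\qquad Q(x)=\Phi(x)\,\Omega\,\Phi(x)^\top,$$

for some constant symmetric matrix $\Omega$.

**Step 3: Every minor of $Q$ has degree at most $2q$.** In the construction of $\Phi$, replace the $i$th multiplication by $x$ with multiplication by a new variable $s_i$. Let $\psi_i$ be the vector multiplied at that step. It does not depend on $s_i$, and later columns depend on $s_i$ only through multiples of $s_i\psi_i$. Thus, with the other variables fixed,

$$\Phi(s)=\Phi_0+s_i\psi_i\chi_i^\top,$$

where $\Phi_0$ and $\chi_i$ do not depend on $s_i$.

It follows that $\Phi(s)\Omega\Phi(s')^\top$ is affine in each of its at most $2q$ variables, with a coefficient of rank at most one. Every minor is then affine in each variable. Setting all variables equal to $x$ proves the claim.

**Step 4: Comparing means and variances.** The $W_j$ are distributed as the diagonal blocks of one Gram matrix of size $(m+1)(q+1)=O(T^2)$. By (F4), at a total variation cost of $o(1)$, we may replace them by independent matrices $I+\Xi_j/\sqrt N$. If the simulation then receives numbers that it cannot process, it halts with a default output.

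Now $Y(Q)$ is Gaussian, with mean $\sum_j\operatorname{tr}(\Lambda_jQ(x_j)\Lambda_j)$ and variance $\frac2N\sum_j\|\Lambda_jQ(x_j)\Lambda_j\|_F^2$. Let $|Q|^2$ denote this last sum when $\sigma_0=0$. Restoring $\sigma_0$ changes the mean by $\sigma_0^2Q_{00}(x_0)$ and increases the sum by

$$\sigma_0^4Q_{00}(x_0)^2+2\sum_{i=1}^q\sigma_0^2Q_{0i}(x_0)^2.$$

For $i,j\ge1$, the numbers $\sigma_j^2|Q_{00}(x_j)|$, $\sigma_j|Q_{0i}(x_j)|$, $|Q_{ii}(x_j)|$ and $|Q_{ii}(x_0)|$ are all at most $|Q|$. By Step 3, we may apply (4) both to $Q_{00}$ and to $Q_{0i}^2-Q_{00}Q_{ii}$. This gives

$$\sigma_0^2|Q_{00}(x_0)|\le\delta|Q|,$$

$$\sigma_0^2Q_{0i}(x_0)^2\le2\delta|Q|^2+\sigma_0^2|Q_{00}(x_0)Q_{ii}(x_0)|\le3\delta|Q|^2.$$

Hence the mean changes by at most $\delta|Q|$, and the variance increases by at most $\frac2N\delta_1|Q|^2$, where $\delta_1=\delta^2+6q\delta$.

**Step 5: Adaptivity.** The simulation makes at most $J=(2q+1)^2$ measurements. Orthonormalise them as they arrive, using the seminorm $|\cdot|$. By Step 4, a residual of seminorm zero has the same deterministic value in both models, so we discard it. Standardise the remaining answers by their means and variances under $\sigma_0=0$, and call the resulting list $y$. When $\sigma_0=0$, each new entry is standard normal given the past.

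Each measurement is determined by the earlier answers. So in either model, the conditional law of its answer is the same as if the measurements had been fixed in advance. In the original model, the density of the transcript at $y$ is therefore a $\mathcal N(b,\Gamma)$ density, where $b$ and $\Gamma$ belong to the list of measurements selected along $y$. Step 4 applies to every linear combination of that list, so

$$\|b\|\le\delta\sqrt N,\qquad I\preceq\Gamma\preceq(1+\delta_1)I.$$

The log-likelihood ratio of the original model to the model with $\sigma_0=0$ is thus at least

$$\tfrac12\|y\|^2-\tfrac12\|y-b\|^2-\tfrac12\ln\det\Gamma\ \ge\ -\delta\sqrt N\|y\|-\tfrac12\delta^2N-\tfrac12J\delta_1.$$

The total variation distance is at most the expectation, under $\sigma_0=0$, of the negative part of this log-likelihood ratio. It is therefore at most $\delta\sqrt{NJ}+\frac12\delta^2N+\frac12J\delta_1=o(1)$. ∎

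### C.3 From profiles to ridge instances

Take an upstream and a downstream profile, each with $O(T)$ nodes and largest amplitude $1$. Suppose their largest nodes are fixed numbers $x_0<\rho$ and $x_0'<\rho'$. Draw the corresponding pairs $(A,w)$ and $(A',w')$ independently. For fixed $a\in(0,x_0)$ and $a'\in(0,x_0')$, define on the direct sum of the two spaces

$$C=A\oplus aI,\qquad C'=a'I\oplus A',\qquad\widehat w=(w,0),\qquad\Delta=(0,w').$$

This is a ridge instance of dimension $d=O(T^8)$. Indeed, $\widehat\Sigma=(\rho I-C)/\eta$ is positive definite, so we may take $d$ samples with $X=\sqrt d\,\widehat\Sigma^{1/2}$ and $y=dX^{-1}H\widehat w$. The downstream data are built in the same way from $\widehat w'=\widehat w+\Delta$. The Hessians commute, and both evaluation geometries are equivalent to the Euclidean one up to constants.

Here $r_t=\big((1-(a')^{\ell(t)})A^{k(t)}w,\,-(A')^{\ell(t)}w'\big)$. Let $\mathcal E$ be the event that all the Gaussian vectors $\xi_j,\xi_j'$ have norm in $[1/2,2]$. It has probability $1-o(1)$. On $\mathcal E$, uniformly in $t$,

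$$\varepsilon(t)=T^{\pm O(1)}\max\Big\{\max_j\sigma_jx_j^{k(t)},\ \max_j\sigma_j'(x_j')^{\ell(t)}\Big\}.\tag{5}$$

This includes $t=T$, where the second maximum equals $1$.

The input of an informed planner can be formed from $w$, $w'$, $Aw$ and $A'w'$. An upstream product needs one product with $A$ and none with $A'$, and conversely for a downstream product. Treating the other pair as private randomness, Lemma 8 therefore applies to either profile whenever the planner makes at most $q-1$ products on that side.

### C.4 Proof of Theorem 1

**Part (i).** Cauchy–Schwarz gives $\|C^k\widehat w\|^2\le\|\widehat w\|\,\|C^{2k}\widehat w\|$, and likewise downstream. Since $2k(T/2)\ge k(t)$ and $2\ell(T/2)\ge\ell(t)$,

$$e_{T/2}\le\sqrt{\|\widehat w\|\|u_t\|}+\sqrt{\|\Delta\|\|v_t\|}\le\sqrt{Ze_t}.$$

Now apply (2) and (3).

**Parts (ii) and (iii).** Fix $x_0=x_0'\in(0,\min(\rho,\rho'))$, and let $a=a'\in(0,x_0)$ be a small constant chosen below. Put

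$$\mu=\frac L{c_{\rm p}}\ln\frac1a,\qquad\mu'=\frac L{c_{\rm f}}\ln\frac1{a'},\qquad\tau=\frac L{c_{\rm p}}\ln\frac1{x_0},\qquad\tau'=\frac L{c_{\rm f}}\ln\frac1{x_0'}.\tag{6}$$

Let $\nu=\zeta\min(\tau,\tau')$ and $q=\lfloor\nu T/(2\ln(4/a))\rfloor$. In both profiles, the nodes other than $x_0$ are $a$ and the $8q$ Chebyshev points of $[0,a]$, all with amplitude $1$. By (F1) and (F2), every $R$ of degree at most $2q$ satisfies

$$|R(x_0)|\le2(4/a)^{2q}\max_{j\ge1}|R(x_j)|\le2e^{\nu T}\max_{j\ge1}|R(x_j)|.$$

Thus (4) holds for $\sigma_0=e^{-\nu T}$ and $\delta=2e^{-\nu T}$.

Let the *up* instance have $(\sigma_0,\sigma_0')=(e^{-\nu T},0)$, and let the *down* instance have $(0,e^{-\nu T})$. Compare each with the instance $(0,0)$ using Lemma 8. An algorithm making at most $q-1$ products then has output laws on the up and down instances within total variation $o(1)$.

On the up instance, (5) gives $\varepsilon(t)=T^{\pm O(1)}e^{-TF_{\rm up}(t/T)}$, where

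$$F_{\rm up}(s)=\min\{\mu s,\ \nu+\tau s,\ \mu'(1-s)\}.$$

Moreover, $\theta^*=\mu'/(\tau+\mu')$. As $a\to0$, both $\theta^*$ and the unique maximiser of $F_{\rm up}$ tend to $1$ from below, and $\max F_{\rm up}\to\nu+\tau$. On $[0,1/2]$, however,

$$F_{\rm up}\le\nu+\tau/2\le(1/2+\zeta/2)(\nu+\tau).$$

Fix $a$ small enough. For large $T$, on $\mathcal E$, every $\widehat t\le T/2$ then satisfies the mismatch inequality in (ii), and every $\widehat\theta\le1/2$ has the error stated in (iii). By symmetry, the same holds on the down instance for $\widehat t\ge T/2$ and $\widehat\theta\ge1/2$.

The probabilities of the relevant events under the two instances sum to at least $1-o(1)$, so one of them is at least $1/2-o(1)$. Averaging yields a fixed instance in $\mathcal E$. Choose $c$ below $\nu/(2\ln(4/a))$ and below both optimal exponents. The remaining assertions follow from (5), since the exponents are Lipschitz with unique interior maximisers. ∎

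### C.5 Proof of Theorem 2

**Lemma 9.** *Let $0<a<x_0<1$ and $0<\beta_1<\Psi(a/x_0)$. There is $h>0$ with the following property. For every $k\ge1$, there are nodes $x_1,\dots,x_{16k+1}\in(0,x_0)$, one of which is $a$, such that the amplitudes $\sigma_j=\min\{1,(a/x_j)^k\}$ satisfy*

$$(a/x_0)^{2k}|R(x_0)|\le2e^{-3hk}\max_{j\ge1}\sigma_j^2|R(x_j)|\qquad\text{whenever }\deg R\le2\beta_1k.$$

*Proof.* Rescale so that $x_0=1$, and let $b\in(a,1)$. Take as nodes $a$, the $8k$ Chebyshev points of $[0,a]$, and the reciprocals of the $8k$ Chebyshev points of $[1/b,1/a]$. Normalise $R\ne0$ so that the maximum on the right is $1$.

Since $\beta_1<1$, the function $(a/x)^{2k}R(x)$ is a polynomial in $1/x$ of degree at most $2k$. Applying (F1) to it and to $R$ gives

$$|R(x)|\le2\big(\max(x,a)/a\big)^{2k}\qquad\text{on }[0,b].$$

By (F3),

$$\frac1{2k}\ln\frac{a^{2k}|R(1)|}2\le\beta_1G_b(1)-\int_0^b\ln\frac1{\max(x,a)}\,\omega_b(x)\,dx.\tag{7}$$

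Divide the right side by $\sqrt{1-b}$ and let $b\to1$. The first term tends to $2\beta_1$. By Fatou's lemma, the lower limit of the rescaled integral is at least

$$\int_0^1\frac{\ln(1/\max(x,a))}{\pi x^{1/2}(1-x)^{3/2}}\,dx=\int_a^1\frac2{\pi x}\sqrt{\frac x{1-x}}\,dx=2\Psi(a),$$

where the first equality is an integration by parts. Since $\beta_1<\Psi(a)$, the right side of (7) is negative for some $b<1$. It does not depend on $k$, which proves the lemma. ∎

**Step 1: The base instance.** Choose $x_0\in(a,\rho)$ and $\beta_1$ with $\beta<\beta_1<\Psi(a/x_0)$, and choose $x_0',\beta_1'$ analogously. Use the notation (6) and put

$$\theta=\vartheta(a,a')=\frac{\mu'}{\mu+\mu'},\qquad k_0=k(\lfloor\theta T\rfloor),\qquad\ell_0=\ell(\lfloor\theta T\rfloor).$$

Apply Lemma 9 upstream with $k_0$ and downstream with $\ell_0$. We may use a common $h\le\min\{\ln(x_0/a),\ln(x_0'/a')\}$. Complete the profiles with $\sigma_0=(a/x_0)^{k_0}$ and $\sigma_0'=(a'/x_0')^{\ell_0}$. The construction of Section C.3 gives the random instance of the theorem.

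We have $\max_j\sigma_jx_j^k=a^k$ for $k\le k_0$, and this maximum is at most $a^{k_0}$ for $k\ge k_0$. The same holds downstream, and $a^{k_0}\asymp(a')^{\ell_0}$. Hence (5) gives, on $\mathcal E$,

$$\varepsilon(t)=T^{\pm O(1)}e^{-TF(t/T)},\qquad F(s)=\min\{\mu s,\mu'(1-s)\}.$$

Thus $t^*=\theta T+O(\ln T)$ and $\varepsilon(t^*)=T^{\pm O(1)}e^{-\mu\theta T}$. This proves (i).

**Step 2: Two alternatives.** The *up* instance multiplies $\sigma_0$ by $e^{hk_0}$. The *down* instance multiplies $\sigma_0'$ by $e^{h\ell_0}$. All three instances have the same spectra and the same leading fraction $\theta^*=\vartheta(x_0,x_0')$.

By (5), the exponent of the up instance is

$$F_{\rm up}(s)=\min\big\{F(s),\ \mu\theta-hL\theta/c_{\rm p}+\tau(s-\theta)\big\}.$$

This function is concave and piecewise linear with non-zero slopes. It is strictly increasing near $\theta$, so its unique maximiser exceeds $\theta$. Similarly, the unique maximiser of $F_{\rm down}$ is below $\theta$. By compactness,

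$$c:=\min_{s\in[0,1]}\ \min_{\widetilde F\in\{F_{\rm up},F_{\rm down}\}}\max\big\{\max F-F(s),\ \max\widetilde F-\widetilde F(s)\big\}>0.$$

Let $\mathcal S=\{t\in[T]:\max F-F(t/T)<c\}$. On $\mathcal E$, each $t\notin\mathcal S$ satisfies

$$f_{\mathtt M}(t)/\min f_{\mathtt M}\ge T^{-O(1)}e^{2cT}>e^{cT}$$

on the base instance. Each $t\in\mathcal S$ satisfies the same inequality on both alternatives. The planner's guarantee therefore implies

$$\mathbb P_{\rm base}(\widehat t\in\mathcal S)\ge1-p-o(1),\qquad\mathbb P_{\rm up}(\widehat t\in\mathcal S),\ \mathbb P_{\rm down}(\widehat t\in\mathcal S)\le p+o(1).$$

**Step 3: Counting products.** Let $q=\lfloor\beta_1k_0\rfloor$. By Lemma 9, the base and up values of $\sigma_0$ both satisfy (4) with $\delta=2e^{-hk_0}$. Give the planner the common value of $\theta^*$ and interrupt it if it requests a $q$th upstream product. Two applications of Lemma 8, through the profile with $\sigma_0=0$, yield

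$$\mathbb P_{\rm base}\big(\widehat t\in\mathcal S\text{ and fewer than }q\text{ upstream products}\big)\le p+o(1).$$

The down instance gives the same bound for fewer than $q'=\lfloor\beta_1'\ell_0\rfloor$ downstream products. So with probability at least $1-3p-o(1)$, the planner makes at least $q$ and $q'$ products on the two sides. On $\mathcal E$, we have $q\ge\beta k^*$ and $q'\ge\beta'\ell^*$ for large $T$. ∎

### C.6 Proof of Theorem 4

Write $\bar\rho=\max(\rho,\rho')$.

**Lemma 10.** *For every $k\in[B]$ and $a\in[0,1]$, there is a non-constant polynomial $P_{k,a}$ with all its zeros in $[0,1)$ such that $P_{k,a}(1)=1$,*

$$\deg P_{k,a}\le k\Psi(a)+O(\sqrt T),\qquad|P_{k,a}(x)|\le e^{-\sqrt T}\max(x,a)^k\quad\text{on }(0,\bar\rho].$$

*Proof.* If $k=0$ or $a\in\{0,1\}$, a monomial suffices. Otherwise, define the density

$$\varrho(b)=\frac{\sqrt a}{\pi b\sqrt{b-a}},\qquad b\in(a,1).$$

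Direct integration gives $\int_a^1\varrho=\Psi(a)$ and $\int_a^y\varrho(b)(y-b)^{-1/2}\,db=y^{-1/2}$ for $y\in(a,1]$.

Fix $x\in[0,1]$ and put $\bar x=\max(x,a)$. Define

$$\varphi(b):=G_b(1)-G_b(x)=\int_{\max(x,b)}^1\frac{dy}{\sqrt{y(y-b)}}.$$

By Fubini's theorem,

$$\int_a^1\varphi(b)\varrho(b)\,db=\int_{\bar x}^1\frac{dy}y=\ln\frac1{\bar x}.\tag{8}$$

The function $\varphi$ is non-negative, increases up to $b=\bar x$ and then decreases. Its maximum is $G_{\bar x}(1)\le\ln(4/\bar x)$.

Let $n=\lceil\sqrt T\rceil$ and $J=\lfloor k\Psi(a)/n\rfloor=O(\sqrt T)$. Define $b_0,\dots,b_J$ by $k\int_a^{b_j}\varrho=jn$. Every superlevel set of $\varphi$ is an interval. Its mass under $k\varrho$ exceeds $n$ times the number of $b_j$ in it by at most $n$. Integrating over levels and using (8) gives

$$n\sum_{j=0}^J\varphi(b_j)\ge k\ln\frac1{\bar x}-n\ln\frac4{\bar x}.$$

Now set

$$P_0(x)=\prod_{j=0}^J\frac{\mathsf T_n(2x/b_j-1)}{\mathsf T_n(2/b_j-1)}.$$

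Its degree is at most $k\Psi(a)+n$. By (F2), each numerator has absolute value at most $e^{nG_{b_j}(x)}$. Each denominator is at least $\frac12e^{nG_{b_j}(1)}$. Therefore

$$|P_0(x)|\le2^{J+1}(4/\bar x)^n\,\bar x^k.$$

Take $P_{k,a}(x)=x^{n+n_1}P_0(x)$, where $n_1=O(\sqrt T)$ satisfies $2^{J+1}4^n\bar\rho^{\,n_1}\le e^{-\sqrt T}$. ∎

Let $\mathcal F$ consist of the $O(T^2)$ polynomials $P_{k,a}$ with $k\in[B]$ and $\Psi(a)\in\{0,1/T,\dots,1\}$. This family does not depend on the data.

**Step 1: The family contains a good pair.** Round $a_*$ down to a value $a$ on this grid, and put $P_*=P_{k^*,a}$. Rounding increases $\Psi$ by at most $1/T$, so $\deg P_*\le\Psi(a_*)k^*+O(\sqrt T)$. By Lemma 10 and (2),

$$\|P_*(C)\widehat w\|\le e^{-\sqrt T}\big(\|u_{t^*}\|+\varepsilon(t^*)\|\widehat w\|\big)\le2e^{-\sqrt T}e_{t^*}.$$

This also holds when $k^*=0$, since then $u_{t^*}=\widehat w$. Likewise, there is $P'_*\in\mathcal F$ with

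$$\deg P'_*\le\Psi(a'_*)\ell^*+O(\sqrt T),\qquad\|P'_*(C')\Delta\|\le2e^{-\sqrt T}e_{t^*}.$$

**Step 2: One polynomial approximates the whole GD path.** Let $S_j(x)=\sum_{0\le i<j}x^i$ for $0\le j\le\infty$. For $P\in\mathcal F$ with zeros $y_1,\dots,y_n$, let $S_j^P$ be the Hermite interpolant of $S_j$ at these zeros. Then

$$S_j(x)-S_j^P(x)=S_j[y_1,\dots,y_n,x]\prod_i(x-y_i).$$

Divided differences of monomials at non-negative points are non-negative. So for $x\in[0,1)$, the divided difference above lies between $0$ and its value for $j=\infty$, which is $(1-x)^{-1}\prod_i(1-y_i)^{-1}$. Consequently,

$$(1-x)\,|S_j(x)-S_j^P(x)|\le|P(x)|,\qquad(1-x)S_\infty^P(x)=1-P(x).\tag{9}$$

With $w_\infty:=\widehat w$, the exact dynamics satisfy

$$w_j=\eta S_j(C)g,\qquad r_t=\eta'S_{\ell(t)}(C')(g'-H'w_{k(t)})-\eta'S_\infty(C')(g'-H'w_\infty).$$

For $P,P'\in\mathcal F$, define the surrogates

$$\widetilde w_j=\eta S_j^P(C)g,\qquad\widetilde r_t=\eta'S^{P'}_{\ell(t)}(C')(g'-H'\widetilde w_{k(t)})-\eta'S^{P'}_\infty(C')(g'-H'\widetilde w_\infty).$$

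By (9), $\|\widetilde w_j-w_j\|\le\|P(C)\widehat w\|$, and $\eta'S_j^{P'}(C')H'$ has operator norm at most $2$. Replace the $\widetilde w_j$ by $w_j$ in $\widetilde r_t$, and then apply (9) downstream. Since $\widehat w'-w_{k(t)}=\Delta+u_t$ and $|P'|\le e^{-\sqrt T}$ on $(0,\bar\rho]$, we obtain

$$\|\widetilde r_t-r_t\|\le4\|P(C)\widehat w\|+2\|P'(C')\Delta\|+e^{-\sqrt T}e_t.\tag{10}$$

We will also use the downstream residual

$$\psi_{P,P'}:=\eta'P'(C')(g'-H'\widetilde w_\infty)=(I-C')P'(C')\big(\Delta+P(C)\widehat w\big).\tag{11}$$

**Step 3: The planner.** Draw one vector $z\sim\mathcal N(0,I_d)$. Initialise $q$ and $q'$ at the smallest degree in $\mathcal F$, and repeat the following.

1. Choose $P\in\mathcal F$ of degree at most $q$ that minimises $\alpha:=\eta\|P(C)g\|$.
2. Choose $P'\in\mathcal F$ of degree at most $q'$ that minimises $\alpha':=|\langle z,\psi_{P,P'}\rangle|$.
3. Compute $E_t:=|\langle z,\widetilde r_t\rangle|$ for all $t\in[T]$. If the second smallest of these $T+1$ numbers is at least $T^8(\alpha+\alpha')$, output a minimiser $\widehat t$ of $E_t$.
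4. Otherwise, increase $q$ by one if $T^2\alpha\ge\alpha'$, and increase $q'$ by one if not.

If either counter exceeds the largest degree in $\mathcal F$, stop with an arbitrary output.

Because $C'$ is symmetric, all these quantities can be computed from $g'$, $(C^ig)_{i\le q}$ and $((C')^iz)_{i\le q'+1}$. The whole run thus costs $q$ upstream and $q'+1$ downstream products, for the final values of the counters. Applying the downstream polynomials to $z$ avoids any restart when $\widetilde w_\infty$ changes.

**Step 4: A good event.** As $P$, $P'$ and $t$ vary, there are $O(T^5)$ vectors of the forms $r_t$, $\widetilde r_t-r_t$ and $\psi_{P,P'}$. This collection does not depend on $z$. By a union bound, with probability $1-O(1/T)$, every vector $v$ in it satisfies

$$T^{-6}\|v\|\le|\langle z,v\rangle|\le T\|v\|.$$

Call this event $\mathcal G$, and put $\bar E_t=|\langle z,r_t\rangle|$.

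We have $\alpha\asymp\|P(C)\widehat w\|$. On $\mathcal G$, (11) gives $\|P'(C')\Delta\|\lesssim T^6\alpha'+\alpha$. Hence (10) and (3) give, at every iteration,

$$|E_t-\bar E_t|\le O(T^7)(\alpha+\alpha')+Te^{-\sqrt T}e_t\qquad\text{for all }t,\tag{12}$$

$$\bar E_t\gtrsim T^{-6}\max(e_t,e_{t^*})\qquad\text{for all }t\ne t^*.\tag{13}$$

**Step 5: Cost.** Work on $\mathcal G$ with $T\ge T_0$. If $\alpha+\alpha'\le T^{-15}e_{t^*}$, then (12) and (13) give

$$E_t\ge T^{-7}e_{t^*}\ge T^8(\alpha+\alpha')\qquad\text{for all }t\ne t^*,$$

so the planner stops.

Suppose $q\ge\deg P_*$. Step 1 gives $\alpha\lesssim e^{-\sqrt T}e_{t^*}$. Increasing $q$ would require $\alpha'\le T^2\alpha$, and then the planner would already have stopped.

Suppose $q'\ge\deg P'_*$. Step 1 and (11) give $\alpha'\lesssim T(e^{-\sqrt T}e_{t^*}+\alpha)$. Increasing $q'$ would require $\alpha<\alpha'/T^2$, and hence $\alpha+\alpha'\lesssim Te^{-\sqrt T}e_{t^*}$. Again the planner would already have stopped.

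Therefore $q\le\deg P_*$ and $q'\le\deg P'_*$ throughout, and the planner stops by rule 3. This proves (ii).

**Step 6: Accuracy.** Suppose that $\mathcal G$ holds and $\widehat t\ne t^*$. The stopping rule gives $E_{\widehat t}\le E_{t^*}$ and $T^8(\alpha+\alpha')\le E_{t^*}$. Use (12) for $t\in\{\widehat t,t^*\}$ and (13) for $\widehat t$. For both values of $t$,

$$|E_t-\bar E_t|\le O(1/T)\,\big(E_{t^*}+\bar E_{\widehat t}\big).$$

The case $t=\widehat t$ yields $\bar E_{\widehat t}\le(1+O(1/T))E_{t^*}$. The case $t=t^*$ then yields $E_{t^*}\le(1+O(1/T))\bar E_{t^*}$. Hence $\bar E_{\widehat t}\le2\bar E_{t^*}$.

For fixed vectors $v\ne0$ and $v'$, we have

$$\mathbb P\big(|\langle z,v\rangle|\le|\langle z,v'\rangle|\big)\le\|v'\|/\|v\|.$$

Indeed, when $\|v'\|<\|v\|$, this probability is $1/\pi$ times the angle between $v-v'$ and $v+v'$. That angle is at most $2\arcsin(\|v'\|/\|v\|)$.

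Let $\mathcal B=\{t:f_{H'}(t)>Kf_{H'}(t^*)\}$. We conclude that

$$\mathbb P(\widehat t\in\mathcal B)\le O(1/T)+2\sum_{t\in\mathcal B}\frac{\|r_{t^*}\|}{\|r_t\|}.$$

For $t\in\mathcal B$, (2) and (3) give $\|r_t\|\gtrsim\sqrt K\|r_{t^*}\|$ and $\|r_t\|\asymp\max(\|u_t\|,\|v_t\|)$. Also $\|u_{t+1}\|\le\bar\rho\|u_t\|$ and $\|v_t\|\le\bar\rho\|v_{t+1}\|$. So each interval $[s,2s]$ with $s>0$ contains $\max(\|u_t\|,\|v_t\|)$ for only $O(1)$ indices $t$. Summing over dyadic intervals bounds the last sum by $O(K^{-1/2})$. This proves (i). ∎

### C.7 Proof of Corollary 6

CG minimises the error in the Hessian norm over all residual polynomials of the allowed degree. Compare it with the polynomials $P_*$ and $P'_*$ of Step 1 above. Since the condition numbers are bounded in terms of the hyperparameters,

$$\|\bar w-\widehat w\|\lesssim\|P_*(C)\widehat w\|\lesssim e^{-\sqrt T}e_{t^*},$$

$$\|\bar w'-\widehat w'\|\lesssim\|P'_*(C')(\Delta+\widehat w-\bar w)\|\lesssim e^{-\sqrt T}e_{t^*}.$$

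For $t\ne t^*$, the claim follows from (2) and (3). On the instance of Theorem 2, the two components of $r_{t^*}$ are orthogonal, and $t^*<T$ on $\mathcal E$. Hence $e_{t^*}\lesssim\|r_{t^*}\|$, which gives the claim for $t=t^*$. ∎
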